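\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\DA}{\textsc{DA}}
\newcommand{\SR}{\textsc{SR}}
\newcommand{\brk}{\dashrightarrow}

\title{A Short Hardness Proof for Edge Blocking on Active Directory Style Attack Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An Active Directory network can be modelled as a directed graph in which an attacker moves from an entry node to the Domain Admin along edges that may fail. A defender with a limited budget blocks edges, deterministically or at random, to minimize the success rate of the attacker's best path. Guo, Ward, Neumann, Neumann and Nguyen showed that both versions are NP-hard for constant maximum attack path length. Their proof for mixed strategies relies on the Dinur--Safra inapproximability theorem.

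We give a short proof that covers both versions at once and assumes only that vertex cover is NP-hard. Our attack graph is the incidence graph of the vertex cover instance with four nodes added. It is acyclic, and its attack paths have at most four edges.

For pure strategies, we also adapt a known labelling method to solve the problem in $O(H^{w+1}w^2n)$ operations on $n$ nodes, given a tree decomposition of width $w$ and a list of $H$ values containing all path success rates.
\end{abstract}

\section{Introduction}

Active Directory (AD) controls who may access what in a Windows domain. Its permissions form an {\em attack graph}, in which an edge lets an intruder who holds one account or computer try to take over another. The intruder's target is the {\sc Domain Admin} (\DA). An administrator can revoke some of the permissions, but only has the resources to revoke a few.

Guo et al.~\cite{Guo23} modelled this as a Stackelberg game. The defender moves first, using either a {\em pure} strategy (a set of blocked edges) or a {\em mixed} strategy (a blocking probability for each edge). Attack paths in AD graphs are usually short, so one may hope that short paths make the defender's problem easy. Theorem~1 of~\cite{Guo23} rules this out: {\em pure and mixed strategy blocking are both NP-hard even when the attack path length is bounded by a constant.} This is why the algorithms in that paper turn to other graph parameters.

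Our main contribution is a simpler proof of this theorem. The difficulty lies in mixed strategies, since a defender may gain by spreading the budget over many edges. The original proof rounds a mixed strategy to a pure one, loses some budget in doing so, and absorbs the loss by appealing to the hardness of {\em approximating} vertex cover. Two observations shorten the argument.

The first is that {\em no budget needs to be lost}. With an integer budget $b$, at most $b$ edges can be blocked with probability above $b/(b+1)$. We can therefore reduce from exact vertex cover, and one reduction serves both kinds of strategies.

The second is that {\em vertices need no gadgets}. We use one node for each vertex and one for each edge of the vertex cover instance. Three attack paths per edge then yield a vertex cover by a single count. Attack paths have at most four edges with two entry nodes, or five with one entry node.

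The other theorem of~\cite{Guo23} bounds the running time of a dynamic program for pure strategies, assuming small tree width and few possible path success rates. As a secondary result, we obtain a smaller bound from a shorter dynamic program, when the decomposition and the list of rates are given. The proof of the hardness theorem does not use this result.

\section{Related Research}

The closest work is~\cite{Guo23}. For mixed strategies, its authors replace each vertex by a gadget with six nodes and nine edges and derive six inequalities for each adjacent pair. They then rewrite the strategy gadget by gadget and estimate the resulting approximation ratio. The conclusion follows from the PCP based theorem of Dinur and Safra~\cite{Dinur05} that approximating vertex cover within $1.3606$ is NP-hard. For pure strategies, they point to a similar argument or to~\cite{Baier10}. We borrow two devices from their proof: {\em broken} edges, which almost always fail, and {\em nearly blocked} edges, which we define with a different threshold. {\em The vertex gadgets, the rewriting, the ratio estimate and the inapproximability theorem are no longer needed.}

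Pure strategy blocking is a form of shortest path interdiction, which is NP-hard~\cite{BarNoy95}. Baier et al.~\cite{Baier10} proved that it is hard to cut all paths of at most four edges at minimum cost. Khachiyan et al.~\cite{Khachiyan08} and Bazgan et al.~\cite{Bazgan19} gave short reductions from vertex cover on tripartite graphs. {\em These results concern deterministic deletion only.} Our reduction follows the same principle as the tripartite ones, in that two adjacent uncovered vertices should leave the attacker a good path. To start from arbitrary graphs, we use the idea behind Poljak's observation~\cite{Poljak74} that subdividing every edge twice raises the vertex cover number by the number of edges. The count we need is proved directly.

Hardness results for other AD models appear in~\cite{Guo22}, where the entry node is random, and in~\cite{Ngo26}, where the defender places honeypots. These models have different objectives from the one studied here.

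Kolman~\cite{Kolman17} solved length bounded cut on graphs of small tree width by labelling vertices with distances. Our dynamic program is an adaptation of his formulation to success rates, evaluated by standard variable elimination~\cite{Bertele72}.

\section{Formal Model Description}

We work in the model of~\cite{Guo23}. An instance is a directed graph $G=(V,E)$ on $n$ nodes, together with a set of entry nodes, a destination \DA, failure rates $f:E\to[0,1]$, a set of blockable edges $E_b\subseteq E$ and an integer budget $b\ge 0$. An {\em attack path} is any directed path from an entry node to \DA.

A {\em mixed strategy} is a function $B:E\to[0,1]$ that vanishes outside $E_b$ and satisfies $\sum_{a\in E}B(a)\le b$. It is {\em pure} if all its values are $0$ or $1$. The attacker's success rate against $B$ is
\[
\SR(B)=\max_{p}\ \prod_{a\in p}(1-f(a))(1-B(a)),
\]
where $p$ ranges over the attack paths (and $\SR(B)=0$ if there are none). Pure and mixed strategy blocking ask to minimize $\SR(B)$ over the respective strategies.

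\begin{theorem}
\label{thm:nphard}
Pure and mixed strategy blocking are NP-hard, even on acyclic graphs with two entry nodes in which every attack path has at most four edges. It suffices to use two failure rates, $0$ and $1-\epsilon$, where $1/\epsilon$ is an integer that depends on the instance and is at most $n^2$.
\end{theorem}

The next section gives the reduction, and the appendix verifies it.

\section{Vertex Cover based Reduction for Pure and Mixed Strategy Blocking}
\label{sec:reduction}

The {\em vertex cover} problem takes an undirected graph $G'=(V',E')$ and an integer $k\le|V'|$, and asks whether some set of at most $k$ vertices meets every edge. It is NP-hard~\cite{Karp72}, and this is the only outside result we use. Write each edge of $G'$ as an ordered pair $e=(u,v)$, in either order, and put
\[
m=|E'|,\qquad b=m+k,\qquad \epsilon=\frac{1}{(b+2)^2}.
\]

\noindent{\bf Nodes:} The nodes of $G$ are the elements of $V'$ and of $E'$, two entry nodes $s$ and $s'$, a node $t$, and \DA.

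\vspace{.05in}
\noindent{\bf Edges:} We write $\to$ for a blockable edge with failure rate $0$. We write $\brk$ for a {\em broken} edge, which is not blockable and has failure rate $1-\epsilon$. The edges are
\[
\begin{array}{lll}
s\to x, & s'\brk x & \text{for every } x\in V',\\[2pt]
u\to e, & v\brk e & \text{for every } e=(u,v)\in E',\\[2pt]
e\to \DA, & e\brk t & \text{for every } e\in E',
\end{array}
\]
and one more edge $t\Rightarrow\DA$, which is not blockable and never fails. See Figure~\ref{fig:reduction}.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth, every node/.style={circle, draw, minimum size=8mm, inner sep=1pt}]
\node (s) at (0,0.9) {$s$};
\node (sp) at (0,-0.9) {$s'$};
\node (u) at (2.6,0.9) {$u$};
\node (v) at (2.6,-0.9) {$v$};
\node (e) at (5,0) {$e$};
\node (t) at (6.7,-0.9) {$t$};
\node (d) at (8.4,0) {\DA};
\draw[->] (s) -- (u);
\draw[->] (s) -- (v);
\draw[->] (u) -- (e);
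\draw[->] (e) -- (d);
\draw[->, dashed] (sp) -- (u);
\draw[->, dashed] (sp) -- (v);
\draw[->, dashed] (v) -- (e);
\draw[->, dashed] (e) -- (t);
\draw[->, double] (t) -- (d);
\end{tikzpicture}
\caption{The attack paths through $e=(u,v)$. Only the four single solid edges are blockable. Dashed edges are broken.}
\label{fig:reduction}
\end{figure}

The defender aims to leave only paths with at least two broken edges. Blocking $s\to x$ stands for putting $x$ in the cover. An edge $e$ of $G'$ then costs one further unit of budget if it is covered, and two units if it is not.

\begin{lemma}
\label{lm:gap}
In the instance above:
\begin{enumerate}
\item[(a)] If $G'$ has a vertex cover of size at most $k$, then some pure strategy $B$ has $\SR(B)\le\epsilon^2$.
\item[(b)] If some mixed strategy $B$ has $\SR(B)\le\epsilon^2$, then $G'$ has a vertex cover of size at most $k$.
\end{enumerate}
\end{lemma}

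Pure strategies are special mixed strategies, so the lemma settles both problems.

\section{Labelling based Dynamic Program for Pure Strategy Blocking}
\label{sec:dp}

A {\em tree decomposition} of $G$ is a tree of bags (subsets of $V$) such that the two ends of each edge share a bag, and the bags containing any given node form a nonempty subtree. Its {\em width} is one less than the size of its largest bag.

For width $w$ and at most $H$ possible path success rates, Theorem~2 of~\cite{Guo23} states the bound $O(H^{2w^2}b^2w^2n)$ for the algorithm {\sc TDCycle}. That algorithm stores a distance matrix and a budget for each bag. We use a different algorithm, which stores one label per node. Cycles are allowed here too.

\begin{theorem}
\label{thm:dp}
Suppose we are given a tree decomposition of $G$ with width $w\ge1$ and $O(wn)$ bags, and a set $R\subseteq[0,1]$ of size $H$ that contains $0$, $1$ and $\prod_{a\in p}(1-f(a))$ for every path $p$ of $G$. Then an optimal pure strategy can be found in $O(H^{w+1}w^2n)$ operations.
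\end{theorem}

The proof is in the appendix.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:nphard}}

\begin{proof}[Proof of Lemma~\ref{lm:gap}]
(a) Let $C$ be a vertex cover with $|C|\le k$. Block $s\to x$ for every $x\in C$. For every $e=(u,v)$, block $u\to e$ if $v\in C$, and block $e\to\DA$ otherwise. This uses at most $k+m=b$ edges.

Consider an attack path with no blocked edge. It passes through some $e=(u,v)$.
\begin{itemize}
\item If $v\in C$, then $u\to e$ and $s\to v$ are blocked, so the path begins with $s'\brk v\brk e$.
\item If $v\notin C$, then $u\in C$, so $s\to u$ and $e\to\DA$ are blocked. The path arrives at $e$ by $v\brk e$ or by $s'\brk u\to e$, and it leaves by $e\brk t$.
\end{itemize}
In both cases the path has at least two broken edges, so its success rate is at most $\epsilon^2$.

\vspace{.05in}
(b) Call an edge $a$ {\em nearly blocked} if $B(a)>b/(b+1)$. At most $b$ edges are nearly blocked, since $b+1$ of them would exceed the budget. For each $e=(u,v)$, consider the three attack paths
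\begin{equation}
\label{eq:paths}
s'\brk u\to e\to\DA,\qquad
s\to u\to e\brk t\Rightarrow\DA,\qquad
s\to v\brk e\to\DA.
\end{equation}
Each has one broken edge and two blockable edges. One of these two is nearly blocked, for otherwise the path would have success rate at least $\epsilon/(b+1)^2>\epsilon^2$.

Let $C$ be the set of $x\in V'$ for which $s\to x$ is nearly blocked, and let $U$ be the set of edges of $G'$ with no end in $C$. By the first path, at least one of $u\to e$ and $e\to\DA$ is nearly blocked. If $e\in U$, then by the other two paths both are. Counting nearly blocked edges gives
\[
|C|+m+|U|\le b=m+k.
\]
Adding one end of each edge of $U$ to $C$ yields a vertex cover of size at most $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nphard}]
The instance of Section~\ref{sec:reduction} is built in polynomial time. It is acyclic, its attack paths have three or four edges, and $1/\epsilon=(b+2)^2\le n^2$. By Lemma~\ref{lm:gap}, for pure and mixed strategies alike, the optimal success rate is at most $\epsilon^2$ exactly when $G'$ has a vertex cover of size at most $k$.
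\end{proof}

\subsection{Two variants of the model}

\noindent{\bf One entry node:} Add an edge from $s$ to $s'$ that is not blockable and never fails, and make $s$ the only entry node. The value $\SR(B)$ is unchanged for every $B$, and attack paths have at most five edges.

\vspace{.05in}
\noindent{\bf Correlated blocking:} The formula for $\SR(B)$ treats edges as independently blocked. One could instead let the defender choose a distribution over sets of at most $b$ blockable edges, with a path failing whenever it meets the drawn set. The same reduction applies, and part~(a) is unchanged. If $G'$ has no vertex cover of size at most $k$, then the count in part~(b) shows that every such set misses one of the $3m$ paths in~\eqref{eq:paths}. Some path is therefore missed with probability at least $1/(3m)$, and its success rate is at least $\epsilon/(3m)>\epsilon^2$.

\subsection{Proof of Theorem~\ref{thm:dp}}

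\begin{proof}
A {\em labelling} is a map $r:V\to R$ that equals $1$ on the entry nodes. An edge $a$ from $u$ to $v$ is {\em violated} if $r(v)<r(u)(1-f(a))$. The {\em cost} of $r$ is the number of violated edges, or $\infty$ if a violated edge is not blockable. We claim that the optimal success rate is the least value of $r(\DA)$ among labellings of cost at most $b$.

Given such a labelling, block its violated edges. Multiplying the inequalities $r(v)\ge r(u)(1-f(a))$ along any remaining attack path shows that its success rate is at most $r(\DA)$. Conversely, given a pure strategy $B$, let $r(v)$ be the best success rate of an unblocked path from an entry node to $v$, or $0$ if there is none. Removing cycles from a walk cannot lower its success rate, so only blocked edges are violated. Hence $r$ has cost at most $b$, and $r(\DA)=\SR(B)$. This proves the claim.

The cost is a sum of terms, one for each edge. We enforce $r=1$ on each entry node by a further term with values $0$ and $\infty$. The nodes on which any one term depends lie in a common bag. Root the decomposition at a bag containing \DA, and let $X_v$ be the highest bag containing $v$. Process the nodes $v\ne\DA$ in order of nonincreasing depth of $X_v$. To process $v$, replace all terms involving $v$ by one table, which holds the minimum of their sum over $r(v)$.

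Suppose one of these terms involves $v$ and another node $u$, both in a bag $Y$. Since $u$ is not yet processed, $X_u$ is no deeper than $X_v$. Thus $X_v$ lies on the tree path from $Y$ to $X_u$, and $u\in X_v$. So the sum depends only on nodes of $X_v$, and the new table again depends on nodes in a common bag.

At the end we have the minimum cost for each value of $r(\DA)$. We choose the least value with cost at most $b$ and recover $r$ from the stored minimizers. A graph of tree width at most $w$ has $O(wn)$ edges, so $O(wn)$ terms arise in total. Each is used once, on at most $H^{w+1}$ assignments, with $O(w)$ operations per assignment.
\end{proof}

\end{document}
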